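# Rate-optimal projection tests for arbitrary classes of bounded, finite-rank covariance spikes under bounded kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the number of observations needed to detect a covariance spike belonging to an arbitrary known class with bounded rank and bounded eigenvalues. The answer is a covering functional of the class, defined through weighted projections. It is the same for Gaussian data with known mean and scale as for data with unknown mean, scale and distribution, provided that all one-dimensional marginals have bounded kurtosis. The constants depend only on these three bounds, and not on the class, the dimension or the error probability. The upper bound is attained by a randomized test that learns one direction from part of the sample and examines its variance on the rest. The test also yields a power enhancement component that requires no consistent estimation of eigenvectors or eigenvalues. Computational efficiency is not claimed.

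*Keywords:* Heavy tails, Minimax testing, Power enhancement, Projection, Spiked covariance matrix

*AMS subject classification:* 62H15, 62C20

## 1. Introduction

Many high-dimensional problems ask whether a covariance matrix is spherical or contains a few stronger directions, as in the spiked model of Johnstone [15]. For Gaussian data, the limits of detection are known for several kinds of alternatives. Onatski et al. [19] treated an unrestricted spike. Berthet and Rigollet [4] and Cai et al. [8] obtained the rates for sparse eigenvectors. Perry et al. [21] studied particular priors on the spike, and Arias-Castro et al. [3] gave upper and lower bounds for combinatorial families of correlated coordinates.

For general constraint sets, the theory mostly concerns estimation; see Cai et al. [6] and Ozminkowski et al. [20]. Detection can be much easier than estimation, so these results do not settle the testing problem. The geometry of the related problem of detecting a Gaussian mean shift was recently studied by Abdalla et al. [1].

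Normality is a separate restriction. Chen et al. [9] and Zou et al. [25] constructed sphericity tests for pseudo-independent and elliptical models, respectively. Abdalla and Zhivotovskiy [2] and Oliveira and Rico [18] showed that bounded kurtosis suffices to estimate an unstructured covariance matrix in spectral norm at the Gaussian rate.

Guo and Cui [13] proposed a simple way to use structural information beyond the Gaussian model. They estimate a direction on one part of the sample and test the variance in that direction on the other part. They then add a power enhancement component in the sense of Fan et al. [11]. Their power analysis assumes an elliptical distribution with a concentrated radius, a consistent estimator of the leading eigenvector and, for the enhancement, nearly root-$n$ estimators of all eigenvalues.

Their work raises two questions. Which classes of spikes can be detected from $n$ observations? How much is lost by using one projection and giving up the distributional model? We answer both up to constants, for spikes of bounded number and size and distributions of bounded kurtosis. A single covering functional gives the sample size for every class. A projection test that is valid for all these distributions needs only a constant multiple of the sample required by the best Gaussian test. We know of no published result giving either conclusion for arbitrary classes.

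The proof has two main new steps. The first is a matrix recursion that turns a weighted projection into a low-dimensional one using four moments only. The second shows that a prior which escapes all weighted projections escapes all tests. Several tools are borrowed. The duality between fractional covers and spread measures comes from [12,24], and resampling from the posterior is used in that setting in [17]. Our auxiliary Gaussian observation is the one underlying stochastic localization [10], and the recursion is related in spirit to the resolvent updates in [22]. We also use medians of block statistics [16] and the second moment method [14].

Section 2 defines the functional and the test and states the main theorem. Power enhancement is treated in Section 3. Section 4 gives examples and shows that the assumptions are needed. The proofs are in the Appendix.

## 2. Projection tests and their optimality

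Let $X_1,\dots,X_n$ be iid vectors in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$. Let $\mathcal A$ be a known nonempty set of positive semidefinite matrices $\Delta=V\Omega V^\top$. We compare the Gaussian problem
$$
\mathcal H_{10}:X_i\sim\mathcal N(0,I_p)\quad\text{vs.}\quad \mathcal H_{11}:X_i\sim\mathcal N(0,I_p+\Delta),\ \ \Delta\in\mathcal A, \tag{1}
$$
with the problem
$$
\mathcal H_{20}:\Sigma=\sigma^2I_p\quad\text{vs.}\quad \mathcal H_{21}:\Sigma=\sigma^2(I_p+\Delta),\ \ \Delta\in\mathcal A, \tag{2}
$$
in which $\mu$, $\sigma^2>0$ and the distribution are unknown. Fix an integer $K\ge1$ and numbers $\bar\omega>0$ and $\kappa\ge3$. We use two conditions.

**(C1)** Every $\Delta\in\mathcal A$ has rank at most $K$ and largest eigenvalue at most $\bar\omega$, and $p>K$.

**(C2)** Under both hypotheses in (2), $\mathrm E\{u^\top(X_1-\mu)\}^4\le\kappa(u^\top\Sigma u)^2$ for all $u\in\mathbb R^p$.

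No sparsity, convexity or symmetry of $\mathcal A$ is assumed. For a suitable $\kappa$, Condition (C2) covers the elliptical model of [13], Student distributions with any fixed number of degrees of freedom above four, and linear transforms of independent coordinates with bounded kurtosis.

For $\delta\in(0,1/4]$, let $n_{\rm G}(\mathcal A,\delta)$ be the smallest $n$ for which some test of (1) has both error probabilities at most $\delta$, uniformly over $\mathcal A$. Define $n_\kappa(\mathcal A,\delta)$ likewise for (2), uniformly over all distributions satisfying (C2). Tests may be randomized. Clearly $n_{\rm G}\le n_\kappa$. Throughout,
$$t_0=\lceil\ln(1/\delta)\rceil\ge2 .$$

### 2.1. Projection procedure

For a positive integer $t$, define
$$
\mathcal W_t=\{A=A^\top:0\preceq A\preceq I_p,\ \operatorname{tr}A^2\le t\},\qquad 
\lambda(A,\Delta)=\lambda_{\max}(\Delta^{1/2}A\Delta^{1/2}).
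$$
We call these matrices weighted projections. If $A$ is an orthogonal projection, then $\operatorname{tr}A^2$ is its rank and $\lambda(A,\Delta)$ is the largest spike of the projected data.

Call $N>0$ *admissible* if there are probability measures $Q_t$ on $\mathcal W_t$, for integers $t\ge t_0$, such that every $\Delta\in\mathcal A$ satisfies
$$
Q_t\{A:\lambda(A,\Delta)\ge\sqrt{t/N}\}\ge e^{-t}\quad\text{for some }t\ge t_0. \tag{3}
$$
The *projection complexity* of $\mathcal A$ is
$$
\gamma(\mathcal A,\delta)=\inf\{N:N\text{ is admissible}\}.
$$
Thus about $e^t$ weighted projections of effective dimension $t$ may be tried, and one of them must retain a spike of size $\sqrt{t/N}$. Only $t\le N\bar\omega^2$ can satisfy (3), so every admissible $N$ is at least $t_0/\bar\omega^2$.

A matrix in $\mathcal W_t$ may have full rank and a very large trace. Under (C2), the variance of $X_1^\top AX_1$ can be of order $(\operatorname{tr}A)^2$, so this quadratic form cannot be used directly. We first let the data concentrate the weights.

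Given $A\in\mathcal W_t$ and vectors $Y_1,\dots,Y_m$, put $h=\sqrt{t/N}$, $\eta=100/(mh)$ and $G_0=A$, and iterate
$$
G_{i+1}=G_i+\eta\,\Phi_i\big(w_{i}Y_{i+1}Y_{i+1}^\top-I_p\big)\Phi_i, \tag{4}
$$
where
$$
\Phi_i=G_i(I_p-G_i),\qquad w_i=\mathbf 1(\eta\|G_iY_{i+1}\|^2\le1).
$$
Stop at $T=m\wedge\min\{i:\operatorname{tr}G_i^2>10t\}$, and set
$$
B=\frac1m\sum_{i<T}G_i^2 .
$$
Let $P_r$ be the orthogonal projection onto the $r$ leading eigenvectors of $B$.

**Proposition 1.** *There are constants $c_1,C_1>0$, depending only on $(\bar\omega,\kappa)$, with the following property. Let $t\ge2$, $A\in\mathcal W_t$, $0\preceq\Delta\preceq\bar\omega I_p$ and $\lambda(A,\Delta)\ge h$. Suppose that $Y_1,\dots,Y_m$ are iid with*
$$
\mathrm EY_1Y_1^\top=(I_p+\Delta)/\beta,\qquad \mathrm E(u^\top Y_1)^4\le\kappa\{\mathrm E(u^\top Y_1)^2\}^2\quad\text{for all }u .
$$
*If $|\beta-1|\le c_1h$ and $m\ge C_1N$, then with probability at least $1-2e^{-2t}$ there is an $r\in\{1,\dots,p\}$ such that*
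$$
\operatorname{tr}(P_r\Delta)\ge\frac1{1100}\sqrt{\frac{t+r}{N}} .
$$

### 2.2. Testing procedure

For a unit vector $u$ and an unbiased sample covariance matrix $S$, write
$$
\rho(u)=\frac{u^\top\Sigma u}{\operatorname{tr}\Sigma/p}-1,\qquad W(u)=\frac{u^\top Su}{\operatorname{tr}S/p}-1,
$$
with $W(u)=0$ if $S=0$. This is the sphericity statistic of [13], with numerator and denominator computed from the same observations. Given $m$ observations and an integer $d$, form $16d$ disjoint blocks of size $\lfloor m/(16d)\rfloor$. Let $W_d(u)$ and $\hat\sigma_d^2$ be the medians over the blocks of $W(u)$ and $\operatorname{tr}S/p$. If $\hat\sigma_d^2=0$, replace it by one.

Fix an admissible $N$ and measures $Q_t$ satisfying (3). Split the sample into $\mathcal S_1$, of size $4m$, and $\mathcal S_2$, of size $m$. The direction is computed from $\mathcal S_1$ using an integer $a$ and a constant $c_0$, both specified in the Appendix. Steps 1–3 are carried out for every integer $t\in[t_0,N\bar\omega^2]$.

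1. Compute $\hat\sigma_t^2$ from the first $m$ observations. Pair the next $2m$ observations, and divide the $m$ differences by $(2\hat\sigma_t^2)^{1/2}$ to obtain $Y_1,\dots,Y_m$.
2. Draw $\lceil2te^t\rceil$ independent matrices from $Q_t$, and run (4) from each of them.
3. For each run and each $r\le p$, take a $1/(4K+4)$-net of the unit sphere of the range of $P_r$, with at most $(8K+9)^r$ points. Add it to a list $\mathcal U_{t+r}$.
4. Using the last $m$ observations of $\mathcal S_1$, maximize $W_{ad}(u)-2c_0\sqrt{d/N}$ over $d\le N\bar\omega^2/c_0^2$ and $u\in\mathcal U_d$. Call the maximizing vector $\hat v$.

The test rejects $\mathcal H_{20}$ when the statistic computed from $\mathcal S_2$ satisfies
$$
W_{t_0}(\hat v)\ge \frac{c_0}{2}\sqrt{t_0/N}. \tag{5}
$$

**Theorem 1.** *Assume (C1)–(C2), and let $N$ be admissible. There are constants $a$, $c_0$ and $C$, depending only on $(K,\bar\omega,\kappa)$, such that the following holds for $m\ge CN$. Under every alternative in (2),*
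$$
\Pr\{\rho(\hat v)\ge c_0\sqrt{t_0/N}\}\ge1-\delta .
$$
*Moreover, both error probabilities of the test (5) are at most $\delta$.*

### 2.3. Optimality of the test

The main result states that no test improves on Theorem 1 by more than a constant factor, even in the Gaussian problem.

**Theorem 2.** *Assume (C1)–(C2). For every $\delta\in(0,1/4]$,*
$$
\frac{c}{K^3}\,\gamma(\mathcal A,\delta)\ \le\ n_{\rm G}(\mathcal A,\delta)\ \le\ n_\kappa(\mathcal A,\delta)\ \le\ C'\,\gamma(\mathcal A,\delta),
$$
*where $c>0$ is absolute and $C'$ depends only on $(K,\bar\omega,\kappa)$. When $\gamma(\mathcal A,\delta)<\infty$, the upper bound is attained by the projection test (5).*

**Remark 1.** The constants do not depend on $\delta$. Exponentially small Gaussian error probabilities can therefore be reproduced under four moments, at a constant-factor cost in sample size.

**Remark 2.** The vector $\hat v$ need not be close to an eigenvector of $\Sigma$. By Theorems 1–2, detectability itself guarantees that a direction with testable excess variance can be found. This replaces the consistency assumption (C4) of [13].

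**Remark 3.** The constants are large and have not been optimized. The procedure uses the measures $Q_t$, and its lists may have exponential size. The results concern sample size only.

## 3. Power enhancement

Let $p=p_n$ and $\mathcal A=\mathcal A_n$ vary with $n$, with $(K,\bar\omega,\kappa)$ fixed. The component constructed in [13] requires accurate estimators of all eigenvalues. The next theorem requires only that the class be detectable in the Gaussian model.

**Theorem 3.** *Assume (C1)–(C2). Suppose that some tests of (1), based on $n$ observations, have both error probabilities tending to zero uniformly over $\mathcal A_n$. There is a constant $C''=C''(K,\bar\omega,\kappa)$ such that, for $m\ge C''n$ and suitable $(N,\delta)$, the following statements hold uniformly over the distributions in (2).*

*(i) The statistic $\sqrt m\,W(\hat v)$, computed from $\mathcal S_2$, is bounded in probability under $\mathcal H_{20}$ and tends to infinity in probability under $\mathcal H_{21}$.*

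*(ii) Let $J_0=m$ if (5) holds and $J_0=0$ otherwise. Then $\Pr(J_0=0)\to1$ under $\mathcal H_{20}$ and $\Pr(J_0=m)\to1$ under $\mathcal H_{21}$.*

Let $J_1$ be any statistic that rejects for large values and has a limiting null distribution. By (ii), $J_1+J_0$ has the same limit and never has smaller power. It is consistent against $\mathcal A_n$ whenever $J_1$ is bounded below in probability under these alternatives. By (i), the ordinary projection statistic with any fixed critical value is also consistent once $\hat v$ is used as its direction.

## 4. Examples

### 4.1. Three classes of spikes

**Example 1.** Let $\mathcal L_1,\dots,\mathcal L_M$ be subspaces of dimension at most $k$. Suppose that each $\Delta\in\mathcal A$ satisfies $u^\top\Delta u\ge\omega$ for a unit vector $u$ in one of them. Taking $Q_t$ uniform on the corresponding projections gives
$$
\gamma(\mathcal A,\delta)\le\max(k,\lceil\ln M\rceil,t_0)/\omega^2 .
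$$
For $k$-sparse leading eigenvectors and fixed $\delta$, this is the Gaussian rate $k\ln(ep/k)/\omega^2$ of [8], now under (C2).

**Example 2.** Let $A=\operatorname{diag}(j^{-b})_{j\le p}$ with $1/2<b\le1$, and suppose that $\lambda(A,\Delta)\ge\omega$ on $\mathcal A$. A point mass at $A$ gives $\gamma\le C_b\,t_0/\omega^2$. The sample size is bounded uniformly in $p$, although $\operatorname{tr}A\to\infty$ and the spike may have an arbitrary component in the remote coordinates.

**Example 3.** Take $\delta=1/4$, $\omega\le1/2$ and $p\ge\omega^{-4}$. Let $\mathcal A$ consist of the matrices $\theta\theta^\top$ with
$$\omega\le\|\theta\|^2\le1,\qquad \max_i\sum_j|\theta_i\theta_j|^{1/2}\le1 .$$
The resulting covariance matrices lie in the sparse class of Cai and Liu [7] used in Remark 3 of [13]. We claim that $n_{\rm G}\asymp n_\kappa\asymp\omega^{-3}\ln p$.

Order the coordinates by decreasing magnitude. The constraint gives $k|\theta_k|\le1$ and $\sum_{j>k}\theta_j^2\le|\theta_k|\le1/k$. Example 1 with $k=\lceil2/\omega\rceil$ and signal $\omega/2$ proves the upper bound.

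For the lower bound, follow [4] and take $\theta=\sqrt{\omega/k}\,\mathbf 1_U$, where $k=\lfloor1/\omega\rfloor$ and $U$ is a uniform $k$-subset. Let $J$ be the size of the intersection of two independent subsets. By comparison of the hypergeometric and binomial laws, the second moment of the likelihood ratio is
$$
\mathrm E(1-\omega^2J^2/k^2)^{-n/2}\le \mathrm Ee^{n\omega^2J/k}\le\exp\{(k^2/p)e^{n\omega^2/k}\}.
$$
This is at most $\exp(p^{-1/4})<2$ when $n\le k\ln p/(4\omega^2)$. The total variation distance is then below $1/2$, which proves the claim.

For $p=n^2$, the detection boundary is thus $\omega\asymp(\ln p/n)^{1/3}$. Consequently, the eigenvalue accuracy $\ln\ln n\sqrt{\ln p/n}$ in Condition (C5) of [13] cannot hold uniformly on that sparse class. Theorem 3 applies nonetheless.

### 4.2. The assumptions are needed

In each case below, take $\delta=1/4$ and $\kappa=30$. The ratio of the sample sizes for (2) and (1) is then unbounded.

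*Fewer than four moments.* Replace (C2) by $\mathrm E|u^\top(X_1-\mu)|^r\le\kappa(u^\top\Sigma u)^{r/2}$, with $2<r<4$. Let $\mathcal A=\{\omega e_1e_1^\top\}$ and $\omega\to0$, so that $n_{\rm G}=O(\omega^{-2})$. With probability $\varepsilon=\omega^{r/(r-2)}$, add $\pm\sqrt{\omega/\varepsilon}\,e_1$, with a random sign, to a standard Gaussian vector. This gives an alternative that satisfies the moment condition and is within total variation distance $\varepsilon$ of the null. Detecting it requires at least $1/(2\varepsilon)\gg\omega^{-2}$ observations.

*Many spikes.* Let $\mathcal A=\{\omega P\}$, where $P$ projects onto the first $K$ coordinates and $\omega=1/(4\sqrt K)$. The statistic $\sum_i\|PX_i\|^2$ gives $n_{\rm G}=O(1)$. Now multiply the first $K$ coordinates of a standard Gaussian vector by an independent $R$ with $R^2\in\{1/2,3/2\}$. The choices $\Pr(R^2=3/2)=1/2$ and $1/2+\omega$ give a null and an alternative satisfying (C2). Distinguishing them is at least as hard as distinguishing the two coins, so $n_\kappa$ is at least of order $K$.

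*Large spikes.* Let $\mathcal A=\{\omega e_je_j^\top:j\le p\}$ with $\omega=(\ln p)^2$. Thresholding the largest absolute coordinate gives $n_{\rm G}=1$ for large $p$. As a null for (2), take iid coordinates with law $(1-\varepsilon)\mathcal N(0,v)+\varepsilon\mathcal N(0,1+\omega)$, where $\varepsilon=(1+\omega)^{-2}$ and $v$ makes the variance one. Under the $j$th alternative, give coordinate $j$ the law $\mathcal N(0,1+\omega)$. These distributions satisfy (C2). Under the null, the $p$ likelihood ratios are independent and bounded by $\varepsilon^{-n}$, so their average has variance at most $\varepsilon^{-n}/p$. Hence $n_\kappa$ is at least of order $\ln p/\ln\ln p$.

## Appendix. Proofs

**Proof of Proposition 1.** Note that $h\le\bar\omega$. Put
$$b=4\kappa(1+\bar\omega)^2,\qquad R=10t,\qquad \xi=2|\beta-1|+\eta bR .$$
We have $\eta t=100hN/m$ and $m\eta\xi\le200c_1+10^5b/C_1$. We may therefore choose $c_1$ and $C_1$ so that
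$$
|\beta-1|\le1/2,\qquad m\eta\xi\le1/100,\qquad \eta t\le\min(1/6,1/\bar\omega). \tag{A.1}
$$
By spectral decomposition and Minkowski's inequality,
$$
\mathrm E(Y_1^\top MY_1)^2\le b(\operatorname{tr}M)^2\quad\text{for every }M\succeq0. \tag{A.2}
$$

The recursion preserves $0\preceq G_i\preceq I_p$. Indeed, $\eta\Phi_i^2\preceq G_i$, and
$$
\eta w_i\Phi_iY_{i+1}Y_{i+1}^\top\Phi_i\preceq\eta w_i\|G_iY_{i+1}\|^2(I_p-G_i)^2\preceq I_p-G_i .
$$
Thus $0\preceq B\preceq I_p$ and $\operatorname{tr}B\le10t$.

Set $F_i=\operatorname{tr}G_i^2$ and $g_i=\operatorname{tr}(\Delta G_i^2)$, and define the stopping time
$$
T_*=T\wedge\min\Big\{i:\eta\sum_{j\le i}g_j>1\Big\}.
$$
Then $\eta\sum_{j<T_*}g_j\le1$. We shall show that $T_*<T$ with probability at least $1-2e^{-2t}$. In the calculations below, $i<T$, $\mathrm E_i$ denotes expectation given $Y_1,\dots,Y_i$, and indices are omitted from $G_i$, $\Phi_i$, $w_i$ and $Y_{i+1}$.

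*The effective dimension stays small.* Expanding the square in (4) gives
$$
F_{i+1}-F_i\le U-2\eta\operatorname{tr}(\Phi G\Phi)+\eta^2R,\qquad 
U=w(2\eta Y^\top\Phi G\Phi Y+\eta^2\|\Phi Y\|^4).
$$
Since $\Phi G\Phi\preceq\Phi^2\preceq G^2$, we have $0\le U\le3w\eta\|GY\|^2\le3$. Hence $e^U\le1+U+2U^2$. By (A.2),
$$
\mathrm E_iU\le(2\eta/\beta)\{\operatorname{tr}(\Phi G\Phi)+g_i\}+\eta^2bR^2,\qquad \mathrm E_iU^2\le9\eta^2bR^2 .
$$
It follows that $\ln\mathrm E_ie^{F_{i+1}-F_i}\le4\eta g_i+20\eta\xi R$. Optional stopping and (A.1) give $\mathrm Ee^{F_{T_*}}\le e^{t+4+2t}\le e^{5t}$. Therefore
$$
\Pr(F_{T_*}>10t)\le e^{-5t}. \tag{A.3}
$$

*The recursion cannot run for $m$ steps before $T_*$.* Let $e$ be a leading unit eigenvector of $\Delta^{1/2}A\Delta^{1/2}$. Put $\theta=\Delta^{1/2}e$ and $h_i=\theta^\top G_i\theta$. Then $\theta\theta^\top\preceq\Delta$, $h_0\ge h$ and $h_i\le\bar\omega$. With $y=\Phi\theta$, write
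$$
h_{i+1}=h_i(1+\zeta),\qquad \zeta=\eta\{w(y^\top Y)^2-\|y\|^2\}/h_i .
$$
Since $\|y\|^2\le h_i$, we have $\zeta\ge-\eta$ and $\mathrm E_i\zeta^2\le2b\eta^2$. In particular, $h_i$ stays positive.

The inequality $1-w\le\eta\|GY\|^2$, the Cauchy–Schwarz inequality and (A.2) give $\mathrm E_i(1-w)(y^\top Y)^2\le\eta bR\|y\|^2$. Also,
$$
y^\top\Delta y\ge(\theta^\top\Phi\theta)^2=(h_i-\theta^\top G^2\theta)^2\ge h_i^2-2h_ig_i .
$$
Consequently $\mathrm E_i\zeta\ge\eta(h_i/2-g_i-\xi)$.

Let $k=2t$. By (A.1), $(1-\eta)^{-k-2}\le2$, so Taylor's formula gives $(1+\zeta)^{-k}\le1-k\zeta+2k^2\zeta^2$. As $4kb\eta\le\xi$, we obtain
$$
\mathrm E_i(1+\zeta)^{-k}\le\exp\{-k\eta(h_i/2-g_i-2\xi)\}.
$$
Thus the process
$$(h_0/h_i)^k\exp\Big\{k\eta\sum_{j<i}(h_j/2-g_j-2\xi)\Big\},$$
stopped at $T$, is a nonnegative supermartingale starting at one. With probability at least $1-e^{-2t}$, it never exceeds $e^k$.

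Put $z_i=\eta\sum_{j<i}h_j/2$. On the event just described, $h_i\ge he^{z_i-3}$ for all $i\le T_*$. Since $\eta h_i\le1$, this implies
$$
e^{-z_i}-e^{-z_{i+1}}\ge e^{-z_i}\eta h_i/4\ge\eta he^{-3}/4\qquad(i<T_*).
$$
Summation gives $T_*\le4e^3/(\eta h)<m$.

*Conclusion.* Together with (A.3), this shows that $T_*<T$ with probability at least $1-2e^{-2t}$. In that case $\eta\sum_{i<T}g_i>1$, that is, $\operatorname{tr}(\Delta B)>h/100$.

Write $B=\sum_{r=1}^p\alpha_rP_r$, where $\alpha_r\ge0$ are the successive differences of the ordered eigenvalues of $B$. Then
$$\sum_r\alpha_r(t+r)=t\lambda_{\max}(B)+\operatorname{tr}B\le11t .$$
Hence some $r$ satisfies
$$
\operatorname{tr}(P_r\Delta)\ge\frac{h(t+r)}{1100\,t}\ge\frac1{1100}\sqrt{\frac{t+r}N}.\qquad\square
$$

**Lemma 1.** *Assume (C1)–(C2), and fix a unit vector $u$. For a sample of size $\ell\ge2$ and $0<z\le2$,*
$$
\Pr\{|W(u)-\rho(u)|>z(1+\bar\omega)\}\le64\kappa/(\ell z^2). \tag{A.4}
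$$
*There is a constant $C_0=C_0(\bar\omega,\kappa)$ such that, for $m\ge C_0d$, each of the inequalities*
$$
|W_d(u)-\rho(u)|\le C_0\sqrt{d/m},\qquad \Big|\frac{\hat\sigma_d^2}{\operatorname{tr}\Sigma/p}-1\Big|\le C_0\sqrt{d/m}
$$
*fails with probability at most $e^{-2d}$.*

**Proof.** The formula for the variance of a sample variance gives $\operatorname{var}(u^\top Su)\le2\kappa(u^\top\Sigma u)^2/\ell$. Minkowski's inequality then gives $\operatorname{var}(\operatorname{tr}S)\le2\kappa(\operatorname{tr}\Sigma)^2/\ell$. If both relative errors are at most $z/4$, then $|W(u)-\rho(u)|\le z\{1+\rho(u)\}\le z(1+\bar\omega)$. Chebyshev's inequality proves (A.4).

For large $C_0$, each block therefore violates a given one of the two bounds with probability at most $1/4$. The median can violate it only if at least $8d$ of the $16d$ blocks do. By Hoeffding's inequality, this has probability at most $e^{-2d}$. $\square$

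**Proof of Theorem 1.** Set
$$
c_2=\min\Big(\frac{c_1}2,\frac1{4400K}\Big),\qquad c_0=\frac{c_2}{8K(K+1)(1+\bar\omega)} .
$$
Since $|\mathcal U_d|\le3d^2e^d(8K+9)^d$, there is an integer $a=a(K)\ge2$ such that $|\mathcal U_d|\le e^{ad}$ for all $d$. All numbers of blocks in the procedure are bounded by a constant times $N$. Lemma 1 therefore applies throughout when $C$ is large.

Fix an alternative $\Delta$ and a value of $t$ satisfying (3). Put $h=\sqrt{t/N}$ and $\tau=\operatorname{tr}\Delta/p$, so that $\rho(u)=(u^\top\Delta u-\tau)/(1+\tau)$. The net in the range of $P_r$ contains a vector $u$ with
$$
u^\top\Delta u\ge\Big(1-\frac1{2K+2}\Big)\lambda(P_r,\Delta). \tag{A.5}
$$
We first show that, with probability at least $1-4e^{-2t}$,
$$
\rho(u)\ge4c_0\sqrt{d/N}\quad\text{for some }d\text{ and some }u\in\mathcal U_d. \tag{A.6}
$$

Suppose that $\tau>c_2h$. Take $r=p$ and $d=t+p\le p^2t$. Then $\lambda_{\max}(\Delta)\ge p\tau/K\ge(c_2/K)\sqrt{d/N}$. Since $\tau\le K\lambda_{\max}(\Delta)/(K+1)$, (A.5) gives $u^\top\Delta u-\tau\ge\lambda_{\max}(\Delta)/(2K+2)$. This proves (A.6).

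Now suppose that $\tau\le c_2h$. With probability at least $1-e^{-2t}$, one of the matrices drawn from $Q_t$ satisfies $\lambda(A,\Delta)\ge h$. By Lemma 1, with probability at least $1-e^{-2t}$, the ratio $\beta=\hat\sigma_t^2/\sigma^2$ satisfies
$$
|\beta-1|\le\tau+(1+\bar\omega)C_0\sqrt{t/m}\le c_1h .
$$
Condition on the drawn matrices and on $\hat\sigma_t^2$. The vectors $Y_i$ are iid with second moment matrix $(I_p+\Delta)/\beta$, and their marginal kurtosis is at most $(\kappa+3)/2\le\kappa$. Apply Proposition 1 to the first suitable $A$, and let $d=t+r$. Since $\lambda(P_r,\Delta)\ge\operatorname{tr}(P_r\Delta)/K$, (A.5) provides $u\in\mathcal U_d$ with
$$
u^\top\Delta u\ge\frac{\sqrt{d/N}}{2200K}\ge2c_2\sqrt{d/N}.
$$
As $\tau\le c_2\sqrt{d/N}$, (A.6) follows in this case too.

Because $\rho(u)\le\bar\omega$, the pair in (A.6) is included in Step 4. The observations used in that step are independent of the lists. By Lemma 1, for large $C$, all pairs considered there satisfy
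$$
|W_{ad}(u)-\rho(u)|\le c_0\sqrt{d/N},
$$
except with probability at most $\sum_{d>t_0}e^{ad}e^{-2ad}\le e^{-2t_0}$. The pair in (A.6) then has a positive score, and so does the maximizer $(\hat d,\hat v)$. Hence, with probability at least $1-5e^{-2t_0}$,
$$
\rho(\hat v)\ge c_0\sqrt{\hat d/N}\ge c_0\sqrt{t_0/N}.
$$

Finally, apply Lemma 1 to $\mathcal S_2$ conditionally on $\hat v$. For large $C$, the error of $W_{t_0}(\hat v)$ is smaller than $(c_0/2)\sqrt{t_0/N}$, except with probability at most $e^{-2t_0}$. Under the null, $\rho(\hat v)=0$. Both error probabilities are thus at most $6e^{-2t_0}\le e^{-t_0}\le\delta$. $\square$

For the lower bound, write $\mathrm{KL}$ for relative entropy and $\mathcal I$ for mutual information. We use the entropy inequality
$$
\mathrm E_\nu f\le\mathrm{KL}(\nu\,\|\,\nu_0)+\ln\mathrm E_{\nu_0}e^f. \tag{A.7}
$$
Applied to linear functions, it shows that a law with mean $v+e$ has relative entropy at least $\|e\|^2/(2s)$ with respect to $\mathcal N(v,sI_p)$. We also use Talagrand's inequality [23]: a vector $U$ with law $\nu$ can be coupled with $Z\sim\mathcal N(0,I_p)$ so that $\mathrm E\|U-Z\|^2\le2\,\mathrm{KL}\{\nu\,\|\,\mathcal N(0,I_p)\}$.

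Let $x$ have a finitely supported law $\nu$ on $\mathbb R^p$. For $s>0$, let $y=sx+\sqrt sZ$, with $Z$ an independent standard Gaussian vector. Define
$$
m_s(y)=\mathrm E(x\mid y),\qquad q(s)=\mathrm E\|m_s(y)\|^2,\qquad D_\nu(s)=\mathrm{KL}\{\text{law of }y\,\|\,\mathcal N(0,sI_p)\}.
$$
The density of $y$ with respect to $\mathcal N(0,sI_p)$ is $\ell_\nu=\int\ell_x\,d\nu(x)$, where $\ell_x(y)=\exp(x^\top y-s\|x\|^2/2)$.

**Lemma 2.** *Let $t\ge1$. Suppose that*
$$
\mathrm E\,x^\top Ax\le\{\mathrm E\operatorname{tr}A^2+\mathcal I(x;A)+t\}^{1/2} \tag{A.8}
$$
*for every finitely valued random matrix $A$, jointly distributed with $x$, such that $0\preceq A\preceq I_p$. Then $D_\nu(s)\le1200s^2$ for all $s\ge\sqrt t$.*

**Proof.** *A posterior draw carries little information.* Let $x'$ be a conditionally independent copy of $x$ given $y$. Then $(x',y)$ has the law of $(x,y)$, and $\mathrm Ex^\top x'=q(s)$.

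Compare the law of $(x,x',y)$ with a reference law under which $x,x'$ are iid from $\nu$ and $y\sim\mathcal N\{s(x+x'),sI_p\}$ given $(x,x')$. The density ratio is
$$\frac{\ell_x(y)\ell_{x'}(y)}{\ell_\nu(y)\ell_{x+x'}(y)}=\frac{e^{sx^\top x'}}{\ell_\nu(y)} .$$
The relative entropy is therefore $sq(s)-D_\nu(s)$. Put $e=\mathrm E(y\mid x,x')-s(x+x')$. The chain rule gives
$$
\mathcal I(x;x')+\frac{\mathrm E\|e\|^2}{2s}+D_\nu(s)\le sq(s). \tag{A.9}
$$
It suffices to show that $L=\sup_{s\ge\sqrt t}q(s)/s$ is at most $1200$.

*The constant and linear terms control $q$.* The function $q$ is bounded and continuous, so the supremum is attained at some $s$. Put $r=2s$. Then $q(r)\le2q(s)=2Ls$. From now on, $y=rx+\sqrt rZ$, and $x'$ and $e$ refer to this observation.

Conditionally on $x$, expand $m_r(y)$ in Hermite polynomials of $Z$. Let $a_k$ be the expected squared norm of the component of degree $k$, so that $\sum_ka_k=q(r)$. The constant component is $\bar m(x)=\mathrm E\{m_r(y)\mid x\}$. By Gaussian integration by parts, the linear component is $M(x)Z/\sqrt r$, where
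$$
M(x)=r\,\mathrm E\{\nabla m_r(y)\mid x\}.
$$
The Jacobian $\nabla m_r(y)$ is the posterior covariance matrix, so $M(x)\succeq0$. Also, $\mathrm E\operatorname{tr}M(x)^2=ra_1\le rq(r)$.

Write $y=y_1+y_2$, where $y_j=sx+\sqrt sZ_j$ with independent noises, so that $Z=(Z_1+Z_2)/\sqrt2$. By sufficiency, $m_s(y_1)=\mathrm E\{m_r(y)\mid y_1\}$. Conditioning on $(x,Z_1)$ multiplies the expected squared norm of the component of degree $k$ by $2^{-k}$. Jensen's inequality thus gives
$$
q(s)\le\sum_k2^{-k}a_k\le a_0+a_1/2+q(r)/4 .
$$
Since $q(r)\le2q(s)$, it follows that
$$
q(s)\le2a_0+a_1. \tag{A.10}
$$

*Weighted projections control both terms.* Let $A$ be a function of $x'$ with $0\preceq A\preceq I_p$ and $\mathrm E\operatorname{tr}A^2\le rq(r)+1$. By (A.8), (A.9) and the data processing inequality,
$$
\mathrm Ex^\top Ax\le\{2rq(r)+2t\}^{1/2}\le H,\qquad H=s\sqrt{8L+2}. \tag{A.11}
$$

First let $A$ project onto the span of $\bar m(x')$. Since $\mathrm E(x\mid y,x')=m_r(y)$, we have $\mathrm Ex^\top\bar m(x')=a_0$. The Cauchy–Schwarz inequality gives $a_0^2\le a_0\,\mathrm Ex^\top Ax$. Hence $a_0\le H$.

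Next write $M=M(x')$, and obtain $A$ by replacing each eigenvalue $\lambda$ of $M$ by $\min(\lambda,1)$. Then (A.11) applies. Conditional Jensen's inequality and orthogonality of the Hermite components given $x'$ yield
$$
H\ge\mathrm E\,m_r(y)^\top Am_r(y)\ge\mathrm E\operatorname{tr}(AM^2)/r .
$$
Moreover, Gaussian integration by parts given $x'$, followed by (A.9), gives
$$
\begin{aligned}
\mathrm E\operatorname{tr}(AM)&=\mathrm E\,m_r(y)^\top A(y-rx')=\mathrm E\,x^\top A(y-rx')\\
&=\mathrm E\,x^\top A(rx+e)\le rH+\{H\cdot2r^2q(r)\}^{1/2}.
\end{aligned}
$$
The last step uses $A^2\preceq A$. For $\lambda\ge0$, we have $\lambda^2\le\min(\lambda,1)(\lambda+\lambda^2)$. Therefore
$$
a_1=\mathrm E\operatorname{tr}M^2/r\le2H+\sqrt{2q(r)H}\le2H+2\sqrt{q(s)H}.
$$
Substituting in (A.10), we get $q(s)\le4H+2\sqrt{q(s)H}\le6H+q(s)/2$. Thus $L\le12\sqrt{8L+2}$, which implies $L\le1200$. $\square$

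**Lemma 3.** *Let $\nu_0$ be finitely supported and let $t\ge1$. Suppose that $\nu_0(\cdot\mid V)$ satisfies (A.8) whenever $\nu_0(V)\ge e^{-t}$. If $x,x'$ are iid from $\nu_0$, then*
$$
\Pr(x^\top x'\ge6002\sqrt t)\le2e^{-t}.
$$

**Proof.** We first show that, for every finitely supported $\nu$,
$$
-\mathrm E\ln\ell_\nu(\sqrt sZ)\le D_\nu(2s). \tag{A.12}
$$
This is a smoothing argument of the kind used in [5]. Let $U_s=\sqrt sx+Z$ with $x\sim\nu$. The left side of (A.12) is $\mathrm{KL}\{\mathcal N(0,I_p)\,\|\,\text{law of }U_s\}$. The kernel $u\mapsto\mathcal N(u/\sqrt2,I_p/2)$ preserves the standard Gaussian law and maps the law of $U_{2s}$ to that of $U_s$. By joint convexity of relative entropy, the left side is at most $\mathrm E\|Z'-U_{2s}\|^2/2$ for every coupling with a standard Gaussian $Z'$. Talagrand's inequality gives (A.12).

Suppose now that $\Pr(x^\top x'\ge z)>2e^{-t}$. Start with $V$ equal to the support of $\nu_0$, and write $V_x=\{x'\in V:x^\top x'\ge z\}$. Successively delete from $V$ any point $x$ with $\nu_0(V_x)<e^{-t}$. Each deletion removes at most $2e^{-t}\nu_0(\{x\})$ of the mass of the pairs with $x^\top x'\ge z$. The final set $V$ is therefore nonempty, and $\nu_0(V_x)\ge e^{-t}$ for every $x\in V$.

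Put $\nu=\nu_0(\cdot\mid V)$, $\nu_x=\nu_0(\cdot\mid V_x)$ and $s=\sqrt t$. For $x\in V$,
$$
\ell_\nu(sx+\sqrt sZ)=\int e^{sx^\top x'}\ell_{x'}(\sqrt sZ)\,d\nu(x')\ge e^{sz-t}\,\ell_{\nu_x}(\sqrt sZ).
$$
Take logarithms and average over $x\sim\nu$ and $Z$. By (A.12) and Lemma 2,
$$
sz\le t+D_\nu(s)+\int D_{\nu_x}(2s)\,d\nu(x)\le6001\,t .
$$
Hence $z\le6001\sqrt t$. $\square$

**Proof of Theorem 2.** If $\gamma<\infty$, the upper bound follows from Theorem 1 with $N=2\gamma$. Rounding the sample size is harmless because $\gamma\ge2/\bar\omega^2$. For the lower bound, fix $0<N<\gamma(\mathcal A,\delta)$.

*A prior that escapes all weighted projections.* For $t_0\le t\le\max(t_0,\lceil N\bar\omega^2\rceil)$, take a finite $(\bar\omega\sqrt N)^{-1}$-net of $\mathcal W_t$ in spectral norm. Consider the game in which one player chooses $t$ and a matrix $A$ in its net, and the other chooses $\Delta\in\mathcal A$. The payoff to the first player is
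$$e^t\,\mathbf 1\{\lambda(A,\Delta)\ge\sqrt{t/N}\}.$$
The payoff matrix has finitely many rows and finitely many distinct columns.

A mixed strategy of the first player defines measures $Q_t$ by conditioning on $t$; any undefined $Q_t$ may be chosen arbitrarily. Since $N$ is not admissible, some $\Delta$ holds the expected payoff to at most one. By the minimax theorem, a finitely supported prior $\pi$ on $\mathcal A$ does so against every row. Passing from the nets to $\mathcal W_t$, we obtain
$$
\pi\{\lambda(A,\Delta)\ge2\sqrt{t/N}\}\le e^{-t}\quad\text{for all integers }t\ge t_0\text{ and all }A\in\mathcal W_t. \tag{A.13}
$$
For values of $t$ beyond the range of the game, the event is empty.

*Verification of (A.8).* Draw $\Delta\sim\pi$ and write $\Delta=\Theta\Theta^\top$, where $\Theta=(\theta_1,\dots,\theta_K)$. Let $\nu_0$ be the law of
$$x=\pm(N/16)^{1/4}\theta_J,$$
where the sign and the index $J$ are uniform and independent of each other and of $\Delta$.

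Fix $0\preceq A\preceq I_p$, and set $f=4(x^\top Ax)^2$ and $t_1=\max(t_0,\lceil\operatorname{tr}A^2\rceil)$. Since $\theta_J^\top A\theta_J\le\lambda(A,\Delta)$, (A.13) gives $\Pr(f\ge j)\le e^{-j}$ for all integers $j\ge t_1$. Therefore
$$
\mathrm E_{\nu_0}e^{f/2}\le e^{t_1/2}+\sum_{j\ge2}e^{(1-j)/2}\le e^{(t_1+1)/2}\le e^{(\operatorname{tr}A^2+t_0+1)/2}.
$$

Now let $t\ge t_0$ be real, let $\nu_0(V)\ge e^{-t}$, and take $x\sim\nu_0(\cdot\mid V)$. Let $A$ be a random matrix as in Lemma 2. The conditional law of $x$ given $A$ has average relative entropy at most $\mathcal I(x;A)+t$ with respect to $\nu_0$. Applying (A.7) conditionally on $A$ gives
$$
4\,\mathrm E(x^\top Ax)^2\le2\mathcal I(x;A)+2t+\mathrm E\operatorname{tr}A^2+t_0+1 .
$$
This implies (A.8). By Lemma 3 and symmetry, independent $x,x'\sim\nu_0$ satisfy
$$
\Pr(\Lambda\ge t)\le4e^{-t}\quad(t\ge t_0),\qquad \Lambda=(x^\top x')^2/6002^2 .
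$$
Integrating this tail bound, we obtain
$$
\mathrm Ee^{\Lambda/100}\le1.01\,e^{t_0/100}. \tag{A.14}
$$

*Reduction to testing.* Under $\mathcal H_{11}$, the $n\times p$ data matrix has the form $\Gamma\Theta^\top+\Xi$, where $\Gamma$ and $\Xi$ are independent standard Gaussian matrices. Draw $\Delta\sim\pi$, and condition on $\|\Gamma\|_F^2\le100nK$. This event has probability at least $0.99$. Let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to $\mathcal H_{10}$.

The second moment of a Gaussian location mixture is the expected exponential of the inner product of two independent mean vectors. Let primes denote independent copies. Dropping the restriction on $\Gamma'$ and integrating over it gives
$$
\mathrm E_0\mathcal L^2\le0.99^{-2}\,\mathrm E\exp\{50nK\|\Theta^\top\Theta'\|_F^2\}
\le0.99^{-2}\,\mathrm E\exp\{800nK^3(x^\top x')^2/N\}.
$$
The second inequality is Jensen's inequality over the two indices $J,J'$.

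Let $c=(80000\cdot6002^2)^{-1}$, and suppose that $n\le cN/K^3$. By (A.14), $\mathrm E_0\mathcal L^2\le1.05\,\delta^{-0.01}$. A test with both errors at most $\delta\le1/4$ would have power at least $0.74$ under the conditioned mixture. The Cauchy–Schwarz inequality would then give
$$
0.74^2\le\delta\,\mathrm E_0\mathcal L^2\le1.05\,\delta^{0.99}<0.27,
$$
a contradiction. Hence $n_{\rm G}>cN/K^3$. Letting $N\uparrow\gamma(\mathcal A,\delta)$ completes the proof. $\square$

**Proof of Theorem 3.** For large $n$, choose $\delta_n\in(0,1/4]$ that bounds both Gaussian error probabilities and tends to zero. Then $n_{\rm G}(\mathcal A_n,\delta_n)\le n$. By Theorem 2, $N=2K^3n/c$ is admissible for $\delta=\delta_n$. Theorem 1 with $m\ge CN$ proves (ii).

By (A.4), applied conditionally on $\hat v$, the variable $\sqrt m\{W(\hat v)-\rho(\hat v)\}$ is uniformly bounded in probability. Under the null, $\rho(\hat v)=0$. Under the alternatives, with probability at least $1-\delta_n$,
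$$\sqrt m\,\rho(\hat v)\ge c_0\sqrt{C\ln(1/\delta_n)}\to\infty .$$
This proves (i). $\square$
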